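\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Gradual Commitment\\ under Almost Public Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many players take turns ruling out their own actions before playing a game. I ask which outcomes arise in a pure sequential equilibrium of some finite commitment protocol that is public except with arbitrarily small probability. Suppose that action spaces are compact and connected, payoffs are continuous, and externalities are non-degenerate. Then a strictly individually rational outcome is attainable if and only if no generalized prisoner's dilemma encloses it. In particular, every strictly individually rational outcome in the $\alpha$-core is attainable. With two players, or with jointly concave payoffs, any pure Nash equilibrium that can be improved upon for everyone can be so improved upon by an efficient attainable outcome. These conclusions fail for exactly public protocols.
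\end{abstract}

\section{Introduction}

Parties who cannot sign contracts can often still tie their own hands. A country can scrap power plants, and a firm can install or dismantle capacity. Each such decision removes some options and leaves others open. Typically all parties face decisions of this kind, and face them many times. What can they achieve in this way?

\citet{BHV} answer this question for one leader who commits once. They describe her opportunities by a \emph{commitment structure}, a family of sets covering her action space, and characterize the outcomes generated as that family varies. This paper takes up the question for any number of players and rounds. It gives an exact answer for strictly individually rational outcomes in a large class of games. What makes such an answer possible is allowing players an arbitrarily small doubt about what the others have already done.

An example shows why the doubt matters. Two countries choose abatement levels $x_1,x_2\in[0,1]$, and country $i$ obtains $\frac32x_j-x_i$. Full abatement gives each $1/2$. If commitments are public, no finite sequence of them produces any abatement: the last country to move keeps its lowest available action, hence so does the one before, and so on. Uncertainty about the order of moves cannot deliver full abatement by itself either. If each country fixes its action in one move, some country is last with probability at least $1/2$. By shirking it saves $1$ and loses at most $3/4$.

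Now ask the countries in turn, country 1 first, to raise a floor on their abatement by $1/100$, and end the process at the first refusal. With probability $1/100$, however, let country 2 be taken through all its steps before country 1 starts, while both receive the usual progress reports. Refusing the $k$th step yields
\[
0.99\cdot\tfrac32\cdot\tfrac{k-1}{100}+0.01\cdot\tfrac32-\tfrac{k-1}{100}
\quad\text{and}\quad
0.99\cdot\tfrac32\cdot\tfrac{k}{100}-\tfrac{k-1}{100}
\]
to countries 1 and 2, respectively. Both numbers are below $1/2$ for every $k\le100$. Full abatement is therefore an equilibrium outcome.

In the general model, a \emph{protocol} specifies who is offered which commitment structure, and with what information. Offers may depend on earlier choices. Commitments themselves are unconditional, and a player can always keep any action she still has. Call an outcome \emph{attainable} if, for every $\eps>0$, some finite protocol is public with probability at least $1-\eps$ and has a pure sequential equilibrium yielding the outcome in that event.

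The main result concerns games with compact, connected action spaces, continuous payoffs, and non-degenerate externalities. It says that a strictly individually rational outcome is attainable if and only if it is not \emph{trapped}. An outcome is trapped if it lies in a product set, smaller than the whole space, such that every unilateral exit from the set pays the exiting player more than the outcome does, by a uniform margin. This condition refers to the base game alone. The result requires no concavity, monotonicity or differentiability, and no restriction on dimension.

Two consequences follow in this class of games. First, every strictly individually rational outcome in the $\alpha$-core is attainable. With two players, unilateral commitments thus reach every efficient outcome that gives both more than their security levels. Second, with any number of players and jointly concave payoffs, a Coase theorem holds without contracts or transfers: if a pure Nash equilibrium can be improved upon for everyone, an efficient attainable outcome does so. Commitments are nonetheless weaker than contracts. Strictly individually rational outcomes can be trapped, and in one non-concave five-player game every efficient outcome is.

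The paper belongs first to the literature on commitment to sets of actions. \citet{BHR} let two players freely choose intervals; they find that the resulting outcomes are generically inefficient and that gradualism adds nothing. \citet{Renou} studies one round of free commitment. \citet{DI} allow several rounds, and obtain partial characterizations for general two-player games and efficiency in classes of coordination games. \citet{DC} obtain an approximate folk theorem for two players who alternately discard mixed strategies, without requiring punishments to be credible. \citet{Kalai} and \citet{GOC} obtain efficiency with stronger instruments: conditional commitments and outcome-contingent payments, respectively.

The idea of dividing promises and threats into small steps goes back to \citet{Schelling}; see \citet{SS} on threats. \citet{MM}, \citet{Gale}, \citet{LT} and \citet{Matthews} study gradual contributions under positive spillovers. Gale and Matthews relate the achievable outcomes to core-like sets, and theirs are the closest earlier characterizations. In contribution games my condition reduces to a version of Matthews's undercore. Here it is obtained with a finite horizon, even when contributing nothing is dominant, and as a special case of a result that needs no order structure.

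Finally, \citet{Nishihara}, \citet{Salcedo}, \citet{GM} and \citet{DE} study what uncertainty about the order of moves can achieve when each player fixes her action in a single move. I combine that uncertainty with partial commitment and let it vanish. Two ideas in the proof have well-known antecedents. Small departures from common knowledge can undo backward induction \citep{FKL,Neyman}. And a player who sees evidence of a deviation attributes it to noise whenever noise can explain it \citep{Bagwell}, a fact that mediators can exploit \citep{SW}. Unlike \citet{FKL}, I do not perturb payoffs, so behavior in the unlikely events must itself be optimal under the true payoffs.

\section{The Model}

\subsection{Setup}

There are $n\ge2$ players. Player $i$'s action space $\X_i$ is a non-empty, compact and connected metric space. Her payoff $u_i$ is continuous on $\X=\prod_j\X_j$. Elements of $\X$ are called \emph{outcomes}. A \emph{commitment structure} on a closed set $S\subseteq\X_i$ is a finite family of non-empty closed sets whose union is $S$.

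A \emph{protocol} runs as follows. Nature draws a state from a finite set. Each player's \emph{current set} is initially her whole action space. A bounded number of rounds follows. In each round, one player is called, receives a private message, and is offered a commitment structure on her current set. The element she picks becomes her current set. The \emph{record} lists who has been called and what they picked. The state and the record determine whether another round takes place and, if so, the player, the message and the offer.

After the last round, each player receives a final private message, and all simultaneously choose actions from their current sets. A player observes only her own messages, offers and choices, and remembers them. In particular, she does not directly observe the state or the round number.

The game tree is finite up to the final move, so the definition of \citet{KW} applies. \emph{Equilibrium} means pure-strategy sequential equilibrium.

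\subsection{Definitions and Notation}

A protocol is \emph{$\eps$-public} if it has a \emph{normal state}, of probability at least $1-\eps$, in which every message includes an accurate report of the record, whatever the players have done. It is \emph{public} if $\eps=0$. The game of \citet{BHV}, with a finite closed cover, is a public protocol with one round.

\begin{definition}
An outcome $a$ is \emph{attainable} if, for every $\eps>0$, some $\eps$-public protocol has an equilibrium that yields $a$ in the normal state.
\end{definition}

Player $i$'s \emph{security level} is
\[
\underline u_i:=\max_{x_i}\min_{x_{-i}}u_i(x_i,x_{-i}).
\]
An outcome $a$ is \emph{individually rational} if $u_i(a)\ge\underline u_i$ for all $i$, and \emph{strictly} so if all these inequalities are strict. It is \emph{efficient} if no outcome is at least as good for everyone and better for someone.

The non-degeneracy condition on externalities is the following.
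\begin{enumerate}
\item[\textbf{(E)}] Each $\X_i$ has a dense connected subset $\X_i^\circ$ such that, for every $x_i\in\X_i^\circ$, the function $u_i(x_i,\cdot)$ is not constant on any non-empty open subset of $\X_{-i}$.
\end{enumerate}
For instance, (E) holds if action spaces are non-degenerate intervals and payoffs are strictly monotone in the others' actions. The set $\X_i^\circ$ accommodates exceptions such as zero output, at which a firm's profit does not depend on its rivals.

\subsection{Contribution Example}\label{sub:example}

Let $n=2$, $\X_i=[0,1]$ and $u_i(x)=x_j-x_i^2$. Under a public protocol, every subgame ends with each player taking the lowest action in her current set. This is true at the final move, by dominance. If it is true after some round, then the player called in that round cannot affect her opponent's action, and so picks a set containing her lowest action. The only outcome of public protocols is therefore $(0,0)$.

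The symmetric outcome $(t,t)$ is strictly individually rational for all $t\in(0,1)$. Section \ref{sec:app} shows that it is attainable exactly when $t\le1/2$. The efficient outcome $(1/2,1/2)$ is thus attainable, but there is no folk theorem.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
A \emph{dilemma around} an outcome $a$ is a product $R=\prod_iR_i$ of closed sets, with $a\in R\ne\X$, such that for some margin $\eta>0$,
\begin{equation}\label{eq:dilemma}
u_i(x_i,y_{-i})\ge u_i(a)+\eta\quad\text{for all $i$, all $x_i\in\X_i\setminus R_i$ and all $y_{-i}\in R_{-i}$.}
\end{equation}
The outcome is \emph{trapped} if there is a dilemma around it, and \emph{untrapped} otherwise.
\end{definition}

Think of the actions in $R_i$ as ways of cooperating, and of all others as ways of defecting. Condition \eqref{eq:dilemma} says that any defection against cooperators pays more than $a$. It imposes nothing on a player with $R_i=\X_i$. In the contribution example, $[1/2,1]^2$ is a dilemma around $(t,t)$ whenever $t>1/2$: a defector obtains at least $1/4>t-t^2$.

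The next lemma, proved in Appendix \ref{A:prelim}, collects some basic properties.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] Pure Nash equilibria are untrapped, and untrapped outcomes are individually rational.
\item[(ii)] The set of untrapped outcomes is compact.
\item[(iii)] If a continuous path joins an untrapped outcome to $a$, and $u_i\le u_i(a)$ along the path for every $i$, then $a$ is untrapped.
\end{enumerate}
\end{lemma}

\section{Attainable Outcomes}\label{sec:main}

This section characterizes the attainable outcomes among the strictly individually rational ones.

\begin{theorem}\label{thm:main}
Every attainable outcome is untrapped. If (E) holds, a strictly individually rational outcome is attainable if and only if it is untrapped.
\end{theorem}

The first statement holds because someone must be the last to enter a dilemma. Let $R$ be a dilemma around $a$, with margin $\eta$, and let $D$ bound all payoff differences. Suppose that an equilibrium of an $\eps$-public protocol yields $a$ in the normal state. Follow the play in that state, counting final actions as commitments to singletons, up to the first move after which the product of the current sets lies in $R$.

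Some player $i$ who moves at that point still has an action $x_i\notin R_i$. In the normal state, the others end up in $R_{-i}$ whatever she does from then on. She assigns probability at least $1-\eps$ to that state. By always picking a set that contains $x_i$, and finally playing $x_i$, she gains at least $(1-\eps)\eta-\eps D$. This is positive for small $\eps$, so $a$ is not attainable.

The converse is proved in Appendix \ref{A:main}. The argument has three parts.

First, the absence of a dilemma supplies an order in which actions can be given up. Work backward from $a$, adding an action whenever the actions already present can hold its owner to at most $\delta$ above her payoff at $a$. If this process failed to produce a dense set, it would have found a dilemma. Read forward, it gives a schedule on which no refusal gains more than $\delta$, provided threats are carried out.

Second, doubt about timing removes the gain $\delta$. With small probability a player is moved ahead of schedule, and a refusal then holds her close to her security level. The difficulty is that moving one player ahead tempts the others, since her threats are gone when their turn comes. I cut the schedule into blocks, whose number is bounded independently of $\delta$. Moving a player ahead through a given block does little harm to the others' incentives within that block, and none in later blocks. Geometrically decreasing probabilities then make every incentive strict.

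Third, threats must be credible. This is the role of (E). With a still smaller probability, a player receives false reports and is asked to give up a few actions. She expects that she will next be asked to settle on her best remaining action, and that the others, who have barely moved, will reward compliance. Occasionally she is asked for one more step instead. By connectedness, such steps can lead her to any action needed as a threat, however costly. After a real refusal, the punishers receive requests that they cannot tell apart from these false alarms, and so they comply.

Theorem \ref{thm:main} links unilateral commitment to a classical cooperative solution. An outcome $a$ is in the \emph{$\alpha$-core} \citep{Aumann} if no non-empty coalition $C$ has a joint action $x_C$ such that $u_i(x_C,y_{-C})>u_i(a)$ for all $i\in C$ and all $y_{-C}$.

Suppose $R$ is a dilemma around $a$, and let $C=\{i:R_i\ne\X_i\}$. Since $\X_i$ is connected, each $i\in C$ has an action $x_i\in R_i$ in the closure of $\X_i\setminus R_i$. By \eqref{eq:dilemma} and continuity, $u_i(x_C,y_{-C})\ge u_i(a)+\eta$ for all $i\in C$ and all $y_{-C}$. Outcomes in the $\alpha$-core are therefore untrapped. With two players, the $\alpha$-core contains every efficient, individually rational outcome. This proves the following.

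\begin{corollary}\label{cor:core}
Suppose (E) holds. Every strictly individually rational outcome in the $\alpha$-core is attainable. If $n=2$, every efficient and strictly individually rational outcome is attainable.
\end{corollary}

The word ``strictly'' cannot be dropped from the theorem or the corollary.

\medskip
\noindent\textbf{Example A.} Let $n=2$, $\X_i=[0,1]$ and $u_i(x)=x_j-x_i$. The outcome $(1,1)$ is in the $\alpha$-core. The game is zero-sum and each player can guarantee $0$, so equilibrium payoffs are $0$ under every protocol. Suppose an equilibrium yields $(1,1)$ in the normal state, and let $j$ give up the action $0$ no later than $i$ in that state. Player $i$ can follow her strategy until it tells her to give up $0$, and then keep and play $0$. She earns at least $0$ in every state and more in the normal state, a contradiction. So $(1,1)$ is not attainable.

\section{Efficiency}\label{sec:eff}

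Can players always commit their way from an inefficient equilibrium to an efficient outcome? The next theorem gives two cases in which they can. The proofs for this section are in Appendix \ref{A:eff}.

\begin{theorem}\label{thm:coase}
Suppose (E) holds and that either
\begin{enumerate}
\item[(i)] $n=2$; or
\item[(ii)] each $\X_i$ is a convex subset of a Euclidean space, and each $u_i$ is concave on $\X$.
\end{enumerate}
If some outcome gives every player strictly more than a given pure Nash equilibrium, then so does some efficient attainable outcome.
\end{theorem}

Case (i) follows from Corollary \ref{cor:core}. In case (ii), any inefficient outcome can be improved along a segment on which nobody's payoff falls. By Lemma \ref{lem:basic}, such a movement cannot lead from an untrapped outcome to a trapped one. Hence an untrapped outcome that is undominated among untrapped outcomes is efficient.

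Some restriction of this kind is needed.

\begin{proposition}\label{prop:five}
There is a five-player game, with interval action spaces and continuous payoffs satisfying (E), in which no efficient outcome is attainable.
\end{proposition}

In that game, each efficient outcome lies in a dilemma involving four of the players. The outcomes those four prefer are dominated by another outcome, which lies in a dilemma involving a different four, and so on around a cycle.

\section{Application}\label{sec:app}

When externalities are monotone, the search for a dilemma reduces to the search for one action profile. Let $\X_i=[\underline x_i,\overline x_i]$, with actions oriented so that higher actions harm the other players.

\begin{proposition}\label{prop:mono}
Suppose (E) holds and each $u_i$ is non-increasing in $x_{-i}$. A strictly individually rational outcome $a$ is attainable if and only if there is no outcome $c\ge a$, $c\ne\overline x$, such that
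\begin{equation}\label{eq:mono}
\min_{x_i\ge c_i}u_i(x_i,c_{-i})>u_i(a)\quad\text{for every $i$ with $c_i<\overline x_i$.}
\end{equation}
\end{proposition}

If such a $c$ exists, then $\prod_i[\underline x_i,c_i]$ is a dilemma around $a$. Conversely, given a dilemma $R$, put $c_i=\max R_i$. Then $c\ge a$, and \eqref{eq:mono} follows by continuity. If $c$ were equal to $\overline x$, any action outside some $R_i$ would guarantee player $i$ more than $u_i(a)$, contradicting individual rationality. The proposition now follows from Theorem \ref{thm:main}.

Consider first the duopoly of \citet{BHV}. Quantities lie in $[0,2/(2-r)]$, where $r<2$, and
\[
u_i(x)=x_i-x_ix_j-\Big(1-\frac r2\Big)x_i^2.
\]
Condition (E) holds with $\X_i^\circ$ the set of positive quantities. The largest quantity never earns a positive profit, while $\underline u_i\ge0$. So \eqref{eq:mono} cannot hold, and every strictly individually rational outcome is attainable. For $r\ge0$ the security levels are zero, and these are all the outcomes at which both firms make a profit.

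Consider next a contribution game. Player $i$ contributes $x_i\in[0,1]$, and her payoff is strictly decreasing in her own contribution and strictly increasing in each other player's. As in Subsection \ref{sub:example}, public protocols yield no contributions. Apply Proposition \ref{prop:mono} with the order reversed. A strictly individually rational $a$ is attainable if and only if there is no $c\le a$, $c\ne0$, that every player with $c_i>0$ strictly prefers to $a$. In words, no group would rather go it alone with weakly smaller contributions. This is a version of the undercore condition of \citet{Matthews}.

For $u_i(x)=x_j-x_i^2$ and $a=(t,t)$ with $0<t\le1/2$, no such $c$ exists. A sole contributor has a negative payoff, and at any $c\le a$ total payoffs are at most $2(t-t^2)$. These outcomes are thus attainable, whereas those with $t>1/2$ were seen to be trapped.

\section{Conclusion}

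Under the assumptions of Theorem \ref{thm:main}, gradual commitment with a small doubt about timing faces a single obstacle to reaching a strictly individually rational outcome: someone must be the last to give up the option of defecting. Neither the finite horizon nor the credibility of threats imposes any further restriction.

The result describes what some protocol can achieve in some equilibrium. The protocol, including its unlikely states, is tailored to the game and the target, and other equilibria may exist. I have not characterized the attainable outcomes that hold a player exactly to her security level. Nor have I treated large uncertainty about timing, which can overcome some dilemmas \citep{Nishihara}.

\appendix
\counterwithin{lemma}{section}

\section{Appendix of Section \ref{sec:prelim}}\label{A:prelim}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(i) If $R$ is a dilemma around $a$, some player has an action outside $R_i$, and this action is a profitable deviation from $a$. So Nash equilibria are untrapped. Next, suppose $\eta:=(\underline u_i-u_i(a))/2>0$. Then
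\[
R_i=\Big\{x_i:\min_{y_{-i}}u_i(x_i,y_{-i})\le u_i(a)+\eta\Big\},\qquad R_j=\X_j\ \ (j\ne i)
\]
defines a dilemma around $a$.

(ii) Let $R$ be a dilemma around $a$ with margin $\eta$. Let $R_i'$ be the closed $r$-neighborhood of $R_i$. For small $r>0$ we have $R'\ne\X$ and, by uniform continuity, $R'$ satisfies \eqref{eq:dilemma} with margin $\eta/2$. It is then a dilemma, with margin $\eta/4$, around every outcome close enough to $a$. The trapped outcomes thus form an open subset of the compact space $\X$.

(iii) Let $z$ be the untrapped endpoint, and suppose $R$ is a dilemma around $a$ with margin $\eta$. If $z\in R$, then $R$ is a dilemma around $z$, which is impossible. So the path contains a point $w\in R$ in the closure of $\X\setminus R$. For some $i$, $w_i$ is in the closure of $\X_i\setminus R_i$. Then $u_i(w)\ge u_i(a)+\eta$, a contradiction.
\end{proof}

\section{Appendix of Section \ref{sec:main}}\label{A:main}

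This appendix proves the \emph{if} part of Theorem \ref{thm:main}. Assume (E), let $a$ be strictly individually rational and untrapped, and fix $\eps\in(0,1)$. Normalize payoffs so that $u_i(a)=0$ and $|u_i|\le1$. Treat the action spaces as disjoint.

Choose $\sigma>0$ with $\underline u_i\le-2\sigma$ for all $i$, and let $\theta:=\sigma/(2n)$. Cover each $\X_i$ by finitely many non-empty open sets, called \emph{pieces}. Take them so small that no payoff differs by more than $\theta$ between $x$ and $x'$ whenever, for every $i$, $x_i$ and $x_i'$ lie in the closure of a common piece. Let $M$ be the total number of pieces, and set
\[
L:=2M+1,\quad \rho:=\frac{\min\{\sigma,\eps\}}{8n},\quad
p_\ell:=\rho^{L+1-\ell}\ \ (0\le\ell\le L),\quad \delta:=\frac{\sigma p_0}{16}.
\]
Then
\begin{equation}\label{eq:weights}
n\sum_{\ell'<\ell}p_{\ell'}\le2n\rho\,p_\ell\le\frac{\sigma p_\ell}{4}
\qquad\text{and}\qquad
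n\sum_{\ell=0}^Lp_\ell\le2n\rho\le\frac\eps4 .
\end{equation}

\subsection{The Schedule}

Consider a finite list $e_1,\dots,e_m$ of distinct actions, where $e_k\in\X_{i(k)}^\circ\setminus\{a_{i(k)}\}$. Let $T_j^k$ consist of $a_j$ and of player $j$'s actions among $e_1,\dots,e_k$. Call the list \emph{deterred} if, for every $k$,
\begin{equation}\label{eq:deter}
u_{i(k)}(e_k,y)<\delta\quad\text{for some }y\in T^{k-1}_{-i(k)}.
\end{equation}

\begin{lemma}
There is a deterred list such that each $T_j^m$ meets every piece of $\X_j$.
\end{lemma}

\begin{proof}
Concatenating deterred lists, and keeping only the first occurrence of each action, gives a deterred list. Let $O_j$ consist of $a_j$ and of all actions of $j$ that appear on some deterred list. Let $R_j$ be its closure.

Take $x\in\X_i^\circ\setminus R_i$ and $y\in O_{-i}$. Then $u_i(x,y)\ge\delta$; otherwise $x$ could be appended to a deterred list containing those components of $y$ that differ from $a$. Since $\X_i^\circ\setminus R_i$ is dense in the open set $\X_i\setminus R_i$, continuity gives \eqref{eq:dilemma} with margin $\delta$. As $a$ is untrapped, $R=\X$. So each $O_j$ meets every piece, and a finite concatenation gives the required list.
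\end{proof}

Fix such a list. For every piece $P$ of $\X_i$,
\begin{equation}\label{eq:full}
\max_{x\in\overline P}u_i(x,y)\le-\sigma\quad\text{for some }y\in T^m_{-i}.
\end{equation}
To see this, take $x^0\in P$ and $y^0$ with $u_i(x^0,y^0)\le-2\sigma$, and replace each $y^0_j$ by an element of $T_j^m$ in a common piece.

Call an index $k$ \emph{new} if $e_k$ lies in a piece that $T^{k-1}_{i(k)}$ does not meet. At most $M$ indices are new. Divide $1,\dots,m$ into consecutive \emph{blocks}: each new index is a block, and so is each maximal run of other indices. There are at most $L$ blocks. Number them $1,\dots,L$ in increasing order, adding empty blocks at the end if needed. If $k$ lies in a block with first index $k_0$, then $T_j^{k-1}$ and $T_j^{k_0-1}$ meet the same pieces, for every $j$. So \eqref{eq:deter} gives
\begin{equation}\label{eq:block}
u_{i(k)}(e_k,y)<\delta+\theta\quad\text{for some }y\in T^{k_0-1}_{-i(k)}.
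\end{equation}

\subsection{Leading a Player to a Threat}

Let $U=\prod_iU_i$ be an open neighborhood of $a$ on which $|u_i|<\delta$ for all $i$. For $x\in\X_i$, put
\[
f_i(x):=\sup_{y\in U_{-i}}u_i(x,y),\qquad h_i(x):=\inf_{y\in U_{-i}}u_i(x,y).
\]
Both functions are continuous, and (E) gives $f_i>h_i$ on $\X_i^\circ$. A \emph{ladder} for player $i$ is a sequence $z^1,\dots,z^s$ in $\X_i^\circ$, with $s\ge1$, such that
\[
f_i(z^1)>-\sigma,\qquad\text{and for all $k<s$:}\quad f_i(z^k)<0\ \text{ and }\ f_i(z^{k+1})>h_i(z^k).
\]

\begin{lemma}
Every action in $\X_i^\circ$ is the last term of a ladder.
\end{lemma}

\begin{proof}
Let $A$ consist of $-\sigma$ and of all numbers $h_i(z)$ such that $z$ ends a ladder and $f_i(z)<0$. Let $r:=\inf A<0$ and $W:=\{x\in\X_i^\circ:f_i(x)>r\}$. Every $x\in W$ ends a ladder: $f_i(x)$ exceeds some element of $A$, so $x$ either is a ladder by itself or extends one.

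The set $W$ is open in $\X_i^\circ$. It is non-empty, because $f_i(a_i)\ge0$ and $\X_i^\circ$ is dense. Suppose $W\ne\X_i^\circ$. By connectedness, some $x^0\in\X_i^\circ\setminus W$ lies in the closure of $W$. Then $f_i(x^0)=r$, and so $h_i(x^0)<r$. Any $x\in W$ close enough to $x^0$ has $f_i(x)<0$ and $h_i(x)<r$. But then $h_i(x)\in A$, contradicting the definition of $r$.
\end{proof}

For each action on the list, fix a ladder ending in it. Let $H_i$ be the finite set of non-final terms of player $i$'s ladders. Along these ladders, there are finitely many strict inequalities
\begin{equation}\label{eq:ladder}
f_i(z^1)>-\sigma,\qquad f_i(z^{k+1})>h_i(z^k)\ \ (k<s),\qquad f_i(z^k)>h_i(z^k)\ \ (k\le s).
\end{equation}
We can therefore choose finite sets $B_j\subseteq U_j$, with $a_j\in B_j$, such that all of them still hold when the supremum and infimum are taken over $B_{-i}$ instead of $U_{-i}$. Put
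\[
B:=\prod_iB_i,\qquad Z_i:=B_i\cup H_i,\qquad S_i^k:=Z_i\cup T_i^k,\qquad G_i:=S_i^m.
\]
Since $B\subseteq U$ and $f_i<0$ on $H_i$,
\begin{equation}\label{eq:last}
u_i(x,b_{-i})<\delta\quad\text{for all $x\in Z_i$ and $b\in B$.}
\end{equation}

For $x\in G_i$, define
\[
g_i(x):=\max_{y\in B_{-i}}u_i(x,y),\qquad \mu_i(x):=\min_{y\in G_{-i}}u_i(x,y).
\]
By \eqref{eq:full}, $\mu_i\le-\sigma$. Moreover $g_i>\mu_i$ on $G_i$. On $B_i$ this holds because $g_i>-\delta>-\sigma$. Every other element of $G_i$ is a term of a fixed ladder, and \eqref{eq:ladder} applies.

A \emph{reduction} $S\to S'$ is a pair of sets with $\varnothing\ne S'\subsetneq S\subseteq G_i$. It is \emph{safe} if
\[
\max_{S'}g_i>\max_{S\setminus S'}\mu_i.
\]
For each non-empty $S\subseteq G_i$, fix a maximizer $x^*(S)$ of $g_i$ on $S$.

\begin{lemma}\label{lem:safe}
\leavevmode
\begin{enumerate}
\item[(i)] A reduction $S\to S'$ is safe if $S'$ meets $B_i$, or if $S'=\{x^*(S)\}$.
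\item[(ii)] If $Z_i\subseteq S\subseteq G_i$ and $t\in S$, a (possibly empty) sequence of safe reductions leads from $S$ to $\{t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $g_i>-\sigma$ on $B_i$, from $\mu_i\le-\sigma$, and from $g_i>\mu_i$. It implies (ii) when $t\in B_i$. Otherwise, some fixed ladder has an initial segment $z^1,\dots,z^s=t$, whose earlier terms lie in $H_i\subseteq S$. Consider
\[
S\supseteq\{z^1,\dots,z^s\}\supseteq\{z^2,\dots,z^s\}\supseteq\dots\supseteq\{z^s\},
\]
omitting steps that remove nothing. The first step is safe because $g_i(z^1)>-\sigma$. The step that removes $z^k$ is safe because $g_i(z^{k+1})>\min_{y\in B_{-i}}u_i(z^k,y)\ge\mu_i(z^k)$.
\end{proof}

\subsection{The Protocol}

\paragraph{Requests.} Each message sent in a round consists of a report and of a request to pick a particular element of the offer. There are two kinds of request.
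\begin{itemize}
\item In her \emph{opening request}, player $i$ is offered $G_i$ and the closures of the pieces of $\X_i$. She is asked to pick $G_i$.
\item In a \emph{request $S\to S'$}, her current set is $S$, and she is offered $S'$ and the singletons $\{x\}$ with $x\in S\setminus S'$. She is asked to pick $S'$.
\end{itemize}
Picking anything else is a \emph{refusal}. A player who refuses is not called in any later round.

Player $i$'s \emph{routine} ending in $b_i\in B_i$ consists of the requests $S_i^k\to S_i^{k-1}$ with $i(k)=i$, in decreasing order of $k$, followed by $Z_i\to\{b_i\}$. Requests that remove nothing are skipped. The request indexed by $k$ belongs to the block of $k$, and $Z_i\to\{b_i\}$ belongs to \emph{block $0$}. All these reductions are safe, by Lemma \ref{lem:safe}(i). The \emph{standard order} runs through $k=m,\dots,1$, and then through the block-$0$ requests of players $1,\dots,n$.

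\paragraph{States.} In every state, the protocol starts with the opening requests of players $1,\dots,n$. As long as nobody refuses, it continues as follows. The numbers $q,\tau\in(0,1)$ are chosen below.
\begin{itemize}
\item \emph{Routine states} have total probability $1-\tau$. A profile $b\in B$ is drawn from a distribution with full support that puts probability at least $1-\eps/4$ on $a$. The players are taken through their routines ending in $b$, in an order drawn independently of $b$. For each player $j$ and each $\ell\in\{0,\dots,L\}$, \emph{order $(j,\ell)$} has probability $p_\ell$. It is obtained from the standard order by moving $j$'s requests in blocks $L,\dots,\ell$ to the front. The standard order has the remaining probability.
\item \emph{Player $i$'s decoy states} have total probability $\tau/n$. Only $i$ is called until her current set is a singleton. When it is a non-singleton $S$, the request is $S\to\{x^*(S)\}$ with probability $1-q$, and a uniformly drawn safe reduction of $S$ with probability $q$. These draws are independent. Once she reaches $\{x\}$, the others are taken in turn through their routines, ending in a profile in $B_{-i}$ that attains $g_i(x)$.
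\end{itemize}
The normal state is the routine state with $b=a$ and the standard order. By \eqref{eq:weights}, it has probability at least $1-\eps$ if $\tau\le\eps/4$.

\paragraph{Punishment.} Suppose the first refusal is by player $i$, who picks the set $Q$. Let $S_j$ be the current set of $j\ne i$. The protocol selects
\[
y\in\prod_{j\ne i}(S_j\cap G_j)\quad\text{minimizing}\quad\max_{x\in Q}u_i(x,y).
\]
It then takes each $j\ne i$ in turn to $\{y_j\}$, using her opening request if she has not yet had it, and then safe reductions. Lemma \ref{lem:safe}(ii) makes this possible, because $S_j$ is $\X_j$, a singleton in $G_j$, or a set between $Z_j$ and $G_j$. A later refusal does not change the requests made to the remaining players.

\paragraph{Reports.} Let $\mathcal R$ be the finite set of records that can occur in the normal state. Final messages consist of a report only. In the normal state all reports are accurate. In player $i$'s decoy states, each report to $i$, including the final one, is drawn independently and uniformly from $\mathcal R$.

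In all other cases, an opening or routine request made before any refusal carries the report that accompanies the corresponding request in the normal state when everyone complies. Any report not yet specified is a fixed element of $\mathcal R$. All draws are made at the outset, so this defines a protocol with finitely many states.

\subsection{Incentives}

Let every player comply with every request. At the final move, let her choose an action in her current set that is optimal given her beliefs. Such an action exists, by compactness and continuity.

\paragraph{Beliefs.} Whatever happens, player $i$ sees her opening request, followed by safe reductions, with reports in $\mathcal R$. Given her own choices, every such observation has positive probability in her decoy states when the others comply. Bayes' rule therefore determines her beliefs at all her information sets, and they assign probability zero to a refusal by anyone else. These beliefs are the limits of those induced by any completely mixed commitment strategies converging to compliance, so they are consistent.

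Since a refusal ends a player's rounds, it remains to compare complying throughout with refusing now. I do so for three groups of states.

\paragraph{Player $i$'s decoy states.} Refusing the opening request yields at most $-\sigma$, by \eqref{eq:full}. Complying yields at least $g_i(a_i)-2q\ge-2q$. At a request $S\to S'$, the others hold $G_{-i}$, so refusing in favor of $\{x\}$ yields $\mu_i(x)$. Complying yields at least $\max_{S'}g_i-2q$. There are finitely many safe reductions. We can thus fix $q>0$ so small that, conditional on these states, compliance is strictly better at every request, for every player.

\paragraph{Routine states.} Here player $i$'s observations up to any request do not depend on the order, and the order is independent of $b$. Conditional on these states, her belief about the order is therefore the prior. Complying yields $u_i(b)>-\delta$. Refusing the opening request yields at most $-\sigma\le-3\delta$. Now suppose she refuses a request in block $\ell$. Her payoff is bounded as follows.
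\begin{enumerate}
\item[(a)] Under the standard order, or any order $(j,\ell')$ with $\ell'>\ell$, the others' current sets are as in the standard order. She obtains less than $\delta$, by \eqref{eq:deter} if $\ell\ge1$ and by \eqref{eq:last} if $\ell=0$.
\item[(b)] Under order $(i,\ell')$ with $\ell'\le\ell$, the others hold $G_{-i}$. She obtains at most $-\sigma$.
\item[(c)] Under order $(j,\ell)$ with $j\ne i$, she obtains less than $\delta+\theta$. If $\ell\ge1$, the others still hold $T_{-i}^{k_0-1}$, where $k_0$ is the first index of the block, and \eqref{eq:block} applies. If $\ell=0$, they hold $b_{-i}$, and \eqref{eq:last} applies.
\item[(d)] Under order $(j,\ell')$ with $j\ne i$ and $\ell'<\ell$, she obtains at most $1$.
\end{enumerate}
Using $n\theta=\sigma/2$ and \eqref{eq:weights}, her expected payoff from refusing is at most
\[
\delta-\sigma p_\ell+n\theta p_\ell+n\sum_{\ell'<\ell}p_{\ell'}
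\ \le\ \delta-\frac{\sigma p_\ell}{4}\ \le\ -3\delta .
\]
Conditional on the routine states, compliance is thus better by at least $2\delta$.

\paragraph{The other players' decoy states.} These have total probability less than $\tau$, and a refusal gains at most $2$ in them. Let $\beta>0$ be the smallest probability with which a profile $b\in B$ is drawn. Any information set at which $i$ faces a request in these states is also reached in the routine states, with probability at least $(1-\tau)\beta$. Fix $\tau\in(0,\eps/4]$ such that $\delta(1-\tau)\beta>\tau$. The loss from refusing in the routine states then outweighs the gain in these states.

\medskip
Adding up the three groups, compliance is strictly optimal at every request. The strategies and beliefs form an equilibrium of an $\eps$-public protocol, and the outcome in the normal state is $a$. This completes the proof of Theorem \ref{thm:main}. \qed

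\section{Appendix of Section \ref{sec:eff}}\label{A:eff}

\begin{proof}[Proof of Theorem \ref{thm:coase}]
Write $u=(u_1,\dots,u_n)$. Let $x^N$ be the Nash equilibrium, and let $x'$ be strictly better for everyone. Since $u_i(x^N)\ge\underline u_i$, any outcome that everyone strictly prefers to $x^N$ is strictly individually rational.

In case (i), maximize $u_1+u_2$ subject to $u\ge u(x')$. A maximizer is efficient, and it is attainable by Corollary \ref{cor:core}.

In case (ii), start with the following claim. If $z$ is untrapped and $u(z')\ge u(z)$, then there is an untrapped $z''$ with $u(z'')\ge u(z)$, the inequality being strict for every player who strictly prefers $z'$ to $z$.

To prove it, let $\varphi_i(t):=u_i(z+t(z'-z))$ for $t\in[0,1]$. This function is concave and $\varphi_i(1)\ge\varphi_i(0)$. Its largest maximizer $t_i$ is therefore positive, and $\varphi_i$ is non-decreasing on $[0,t_i]$. Put $t:=\min_it_i$ and $z'':=z+t(z'-z)$. By Lemma \ref{lem:basic}(iii), $z''$ is untrapped. By concavity, $\varphi_i(t)>\varphi_i(0)$ whenever $\varphi_i(1)>\varphi_i(0)$. This proves the claim.

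By Lemma \ref{lem:basic}(i), $x^N$ is untrapped. The claim gives an untrapped $z^1$ that everyone strictly prefers to $x^N$. By Lemma \ref{lem:basic}(ii), some $a$ maximizes $\sum_iu_i$ among the untrapped outcomes with $u\ge u(z^1)$. If $a$ were inefficient, the claim would give an outcome in the same set with a larger sum. So $a$ is efficient, and it is attainable by Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:five}]
Players $i$ and indices $k$ range over $\{0,\dots,4\}$, with $k\pm1$ read modulo $5$ in superscripts. Let $\X_i=[0,5]$ and $I_k=[k+\frac14,k+\frac34]$. Let $c^k$ be the outcome with all coordinates equal to $k+\frac12$. Let $w_i^k\in\{0,\dots,4\}$ be the residue of $k-i$ modulo $5$, so that $w_i^k=w_i^{k-1}+1$ for $i\ne k$. For $i\ne k$, put
\[
D_i^k:=\big\{x:\ x_i\notin\operatorname{int}I_k,\ \ x_j\in I_k\text{ for all }j\notin\{i,k\}\big\}.
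\]
Let $d$ be the sup-norm distance and $\psi(t):=\max\{0,1-10t\}$. Define
\[
u_i(x):=\sum_{k\ne i}w_i^k\,\psi\big(d(x,D_i^k)\big)+\sum_k\Big(w_i^{k-1}+\frac12\Big)\psi\big(d(x,c^k)\big).
\]

A term with index $k$ is non-zero only if at least three coordinates of $x$ lie in $(k,k+1)$. At any $x$, therefore, all non-zero terms of all players have the same index. If $d(x,c^k)<1/10$, the first sum vanishes for every player. In particular, $u_i(c^k)=w_i^{k-1}+\frac12$. There are two cases.

If $d(x,c^k)\ge1/10$ for all $k$, then $u(x)\le w^k$ for some $k$. The outcome $c^{k+1}$ is better for everyone by at least $1/2$, so $x$ is inefficient.

If $d(x,c^k)<1/10$ for some $k$, then $u_i(x)\le w_i^k-\frac12$ for all $i\ne k$. Let $R_k=\X_k$, and $R_i=I_k$ for $i\ne k$. A player $i\ne k$ who alone leaves $R$ produces an outcome in $D_i^k$ and obtains $w_i^k$. So $R$ is a dilemma around $x$, with margin $1/2$.

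Finally, add $\frac1{100}\sum_{j\ne i}x_j$ to $u_i$. This term lies in $[0,1/5]$, so every outcome is still inefficient or trapped. In each coordinate, the original $u_i$ is piecewise affine with slopes that are multiples of $5$. The modified payoff thus has non-zero slopes in each $x_j$ with $j\ne i$, and (E) holds. By Theorem \ref{thm:main}, no efficient outcome is attainable.
\end{proof}

\end{document}
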